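# Sharp Bounds for Parametric Model Reduction of Single-Input Nonlinear Systems by Wiener Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy lost by requiring a reduced-order model to depend continuously on parameters is determined for nonlinear single-input single-output systems. The models are Wiener models, *i.e.*, stable linear dynamics followed by a nonlinear readout. The benchmark is the best Wiener model of order $r$, chosen separately at each value of $d$ parameters. Two errors are considered: the mean-square error under Gaussian white noise, for square-integrable systems, and the worst-case error over inputs of bounded energy, for weakly continuous systems. Up to an arbitrarily small additive term, one stable parametric model of order $r$ comes within a factor $\sqrt{\min(d,r)+1}$ of the benchmark in the first case, and $\min(d,r)+1$ in the second, at every parameter value. Both factors are optimal. With $\nu\ge r$ states, the mean-square factor is at most $\sqrt{(\nu+1)/(\nu+1-r)}$ for any number of parameters, and this is optimal if $d\ge\nu$. At order $r$, the mean-square bound is attained by an explicit rule that interpolates local models without access to the system.

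## I. Introduction

Parametric model reduction replaces a family of large dynamical systems with one small model in which the parameters remain adjustable [1]. The obvious benchmark for such a model is the best small model built afresh at each parameter value. The benchmark may jump from one set of modes to another as the parameters move, whereas a parametric model must pass continuously between them. It is therefore not clear that a family of easily reduced systems admits any accurate parametric model of the same order.

For linear systems, the difficulty is well documented. Interpolating the transfer functions of local models increases the order with the number of samples [2]. Interpolating their matrices [3] keeps the order, but the error between samples can grow by orders of magnitude [4]. A different approach, due to Sou, Megretski, and Daniel [5] and developed in [6], works with the squared modulus of the denominator. This gives stable parametric linear models through a quasi-convex relaxation with a bounded gap. In approximation theory, the related convexity of positive denominators gives continuous near-best uniform rational approximation [7], [8]. Obstructions to continuous near-best approximation from non-convex sets are studied in [9].

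For nonlinear systems, Zhang, Mao, Shakib, and Scarciotti [10] have extended moment matching [11], [12] to the parametric case. With a linear signal generator and a state-independent gain, as in their wind farm example, their models take the form

$$\dot\xi=(S-G(p)L)\xi+G(p)u,\qquad \psi=\kappa(\xi,p).\tag{1}$$

These are Wiener models, a classical universal class for systems with fading memory [13], [14]. The convergence results in [10] concern the steady-state response to the generator, and the gain $G(\cdot)$ is left free. They do not say how accurate (1) can be for other inputs, or how $G(\cdot)$ should be selected to that end. We know of no result that compares a parametric nonlinear model of fixed order with the pointwise best one.

**Contributions.** We make this comparison for single-input single-output systems that depend continuously on $d$ parameters and are either square-integrable under white noise or weakly continuous on inputs of bounded energy. Let $e_r(p)$ be the least error of a Wiener model of order $r$ at the parameter value $p$. For every $\epsilon>0$, we construct a stable model (1) of order $\nu$, polynomial in $p$, with error at most $c\,e_r(p)+\epsilon$ for all $p$. The factor $c$ is as follows.

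| Order | Mean-square error | Worst-case error |
|---|---|---|
| $\nu=r$ | $\sqrt{\min(d,r)+1}$ (optimal) | $\min(d,r)+1$ (optimal) |
| $\nu\ge r$, any $d$ | $\sqrt{\dfrac{\nu+1}{\nu+1-r}}$ (optimal if $d\ge\nu$) | $4\left\lceil\dfrac{\log(9\nu+9)}{\log((\nu+1)/r)}\right\rceil$ |

(1) None of these factors depends on the order of the system, its damping, or the strength of its nonlinearity. (2) With $2r$ states, the mean-square factor is below $\sqrt2$, however many parameters there are. (3) The mean-square lower bounds already hold for linear systems, so nonlinearity costs nothing extra in that norm. In the worst case it squares the optimal factor at order $r$. (4) At order $r$, the mean-square bound is attained by an explicit interpolation of local models, which needs one spectral factorisation and a few small Sylvester equations.

Averaging squared denominators is the idea of [5]–[7]. The new step is that this average defines a lossless filter which splits the input into channels, each invisible to one of the local models. The error of an arbitrary nonlinear system can then be bounded one channel at a time. The benchmark throughout is the best Wiener model, not the best model with nonlinear dynamics. The readouts are fitted to the error criterion and need not match the moment at $(S,L)$ exactly.

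**Organisation.** Section II introduces the models, the errors, and the lossless splitting. Section III constructs the parametric models, at order $r$ in Sections III-A and III-B and with additional states in Section III-C. Section IV proves the lower bounds, and Section V concludes.

**Notation.** The parameter set $\mathcal P\subset\mathbb R^d$ is a convex polytope with non-empty interior, and $d\ge1$, $\nu\ge r\ge1$. We write $\mathcal U$ for the real space $L^2(0,\infty)$, $\mathcal B$ for its closed unit ball, and $P_V$ for the orthogonal projection onto a subspace $V$. The set of real monic Hurwitz polynomials of degree $\nu$ is $\mathbb H_\nu$, an open subset of $\mathbb R^\nu$. The symbol $\|\cdot\|_F$ denotes the Frobenius norm.

## II. Parametric Wiener Models of Nonlinear Systems

### A. Notion of Wiener Model and Pointwise Optimal Error

Consider a causal, time-invariant system with scalar input and output,

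$$y(t,p)=\mathcal Y(u_t,p),\qquad u_t(\tau):=u(t-\tau),\quad\tau>0.\tag{2}$$

An example is the steady-state output of $\dot x=f(x,u,p)$, $y=h(x,p)$, although no state-space description is used below. By time invariance it suffices to consider $t=0$, and we write $v=u_0$ for the past input. We work under either of two assumptions, each with its own norm.

**Assumption 1.** The input is standard Gaussian white noise. The output $\mathcal Y(v,p)$ is a square-integrable function of $v$, continuous in $p$ for the norm $\|\cdot\|_{\rm ms}=(\mathbb E|\cdot|^2)^{1/2}$.

**Assumption 2.** The mapping $\mathcal Y$ is continuous on $\mathcal B\times\mathcal P$, where $\mathcal B$ carries the weak topology. The norm is $\|\cdot\|_{\rm wc}=\sup_{v\in\mathcal B}|\cdot|$.

The second norm bounds the output at all times for all inputs of energy at most one. Weak continuity is a fading-memory condition. It is necessary for the system to be a uniform limit on $\mathcal B$ of Wiener models with continuous readouts. For linear systems, both norms equal the $\mathcal H_2$ norm.

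A *Wiener model* of order $\nu$ is a system $\dot\xi=F\xi+Gu$, $\psi=\kappa(\xi)$, with $F\in\mathbb R^{\nu\times\nu}$ Hurwitz and $\kappa$ a Borel function. For $q\in\mathbb H_\nu$, let $K_q\subset\mathcal U$ consist of the functions with Laplace transform $b/q$, where $b$ is a polynomial with $\deg b<\nu$. It is standard that the Laplace transform maps $K_q^\perp$ onto $\frac{q(-s)}{q(s)}\mathcal H_2$. If $q=\det(sI-F)$, the entries of $e^{F\tau}G$ lie in $K_q$, and they span it when $(F,G)$ is controllable.

For each order, fix an observable pair $(S,L)$ with the eigenvalues of $S$ on the imaginary axis. There is a unique $G_q$, affine in $q$, such that $F_q:=S-G_qL$ has characteristic polynomial $q$. The pair $(F_q,G_q)$ is controllable, since a left eigenvector of $F_q$ annihilating $G_q$ would be a left eigenvector of $S$. Hence every Wiener model can be written, for some $q$, as a readout of the state

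$$\xi=\mathcal C_qv:=\int_0^\infty e^{F_q\tau}G_q\,v(\tau)\,d\tau .$$

**Definition 1.** In either norm, let

$$E(q,p):=\inf_\kappa\|\mathcal Y(\cdot,p)-\kappa\circ\mathcal C_q\|,\qquad e_r(p):=\inf_{q\in\mathbb H_r}E(q,p).\tag{3}$$

We call $e_r(p)$ the *pointwise optimal error*.

Note that $|e_r(p)-e_r(p')|\le\|\mathcal Y(\cdot,p)-\mathcal Y(\cdot,p')\|$, so $e_r$ is continuous. In mean square, the best readout is the conditional expectation of the output given $\xi$. In the worst case, it is the midpoint of the range of $\mathcal Y$ on the fibre $\{v\in\mathcal B:\mathcal C_qv=\xi\}$, which gives

$$E(q,p)=\tfrac12\max\{\mathcal Y(v,p)-\mathcal Y(v',p):\ v,v'\in\mathcal B,\ v-v'\perp K_q\}.\tag{4}$$

### B. Notion of Parametric Model and Its Price

**Definition 2.** A *parametric model* of order $\nu$ is a system (1) in which $G$ and $\kappa$ are polynomials and $S-G(p)L$ is Hurwitz for all $p\in\mathcal P$. The *price* $c_{\rm ms}(d,r,\nu)$ is the infimum of the constants $c$ with the following property. For every system satisfying Assumption 1 and every $\epsilon>0$, some parametric model of order $\nu$ has error at most $c\,e_r(p)+\epsilon$ for all $p\in\mathcal P$. The price $c_{\rm wc}(d,r,\nu)$ is defined likewise under Assumption 2.

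The next result shows that only the poles need to be chosen.

**Lemma 1.** Suppose Assumption 1 or 2 holds. Then $E$ is upper semicontinuous. If $q:\mathcal P\to\mathbb H_\nu$ and $\varphi:\mathcal P\to\mathbb R$ are continuous and $E(q(p),p)<\varphi(p)$ on $\mathcal P$, then some parametric model of order $\nu$ has error less than $\varphi(p)$ on $\mathcal P$.

*Proof.* We first show that polynomial readouts suffice in (3). In mean square, this follows from the density of polynomials in $L^2$ of a Gaussian measure. In the worst case, fix $\eta>0$ and let $m_0$ be the midpoint of the range of $\mathcal Y$ on the fibre over $\xi_0$. By weak compactness, $|\mathcal Y(v,p)-m_0|<E(q,p)+\eta$ for all $v\in\mathcal B$ with $\mathcal C_qv$ near $\xi_0$. A partition of unity on the compact set $\mathcal C_q\mathcal B$ joins these constants into a continuous readout, and the Weierstrass theorem makes it polynomial.

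The mapping $q\mapsto\mathcal C_q$ is norm continuous. For readouts of bounded degree, the error is therefore jointly continuous in $p$, $q$, and the coefficients of the readout. Thus $E$ is an infimum of continuous functions, hence upper semicontinuous.

Now choose, at each $p_0$, a polynomial readout with error below $\varphi(p_0)$. Its error stays below $\varphi$ near $p_0$. The error is convex in the readout, so a finite partition of unity on $\mathcal P$ gives a readout of bounded degree with continuous coefficients and error below $\varphi$. Approximate these coefficients, and those of $q$, uniformly by polynomials in $p$. The strict inequality and the Hurwitz property persist by compactness. ∎

### C. Lossless Splitting of the Input

Let $q\in\mathbb H_\nu$, and let $g=(g_1,\dots,g_N)^\top$ be a column of real polynomials such that

$$g(-s)^\top g(s)=q(-s)q(s).\tag{5}$$

Write $g/q=D+H(sI-F_q)^{-1}G_q$, and let $Q\succeq0$ solve $F_q^\top Q+QF_q+H^\top H=0$. Let $T_i$ be the operator on $\mathcal U$ that multiplies Laplace transforms by $g_i/q$. Finally, for $q'\in\mathbb H_r$, define

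$$V(q'):=\{c\in\mathbb R^N:\ q'(-s)\text{ divides }c^\top g(s)\}.$$

We identify $\mathcal U^N$ with $\mathcal U\otimes\mathbb R^N$ and call its $N$ components *channels*.

**Lemma 2.** The mapping

$$\mathcal Jv:=\big(Q^{1/2}\mathcal C_qv,\ T_1^*v,\dots,T_N^*v\big)$$

is an isometry from $\mathcal U$ into $\mathbb R^\nu\oplus\mathcal U^N$. Moreover, $\mathcal J^*(0,\zeta)\perp K_{q'}$ for every $\zeta\in\mathcal U\otimes V(q')$.

*Proof.* Drive the filter $g/q$ with the input equal to $v(-t)$ for $t<0$ and to zero for $t>0$. By (5) and Parseval's identity, the total output energy is $\|v\|^2$. The $i$-th output at time $-\tau$ is $(T_i^*v)(\tau)$. The output energy after time zero is $\xi^\top Q\xi$, with $\xi=\mathcal C_qv$. This proves the first claim.

For $w\in\mathcal U$ and $c\in V(q')$, the Laplace transform of $\mathcal J^*(0,w\otimes c)$ is that of $w$ multiplied by $c^\top g/q$. This factor is $q'(-s)/q'(s)$ times a stable proper function, so the result is orthogonal to $K_{q'}$. ∎

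Thus every input is assembled as $v=\mathcal J^*(o,\zeta)$ from a vector $o\in\mathbb R^\nu$ and $N$ channels. A change of the channels in the directions $V(q')$ does not affect any model with denominator $q'$.

Under Assumption 1, let $(o,\zeta)$ be standard white noise on $\mathbb R^\nu\oplus\mathcal U^N$. Then $v=\mathcal J^*(o,\zeta)$ is standard white noise on $\mathcal U$, and we take it as the input. Let $\mathcal E$ be the conditional expectation given $o$. Let $\mathcal E_{q'}$ be the conditional expectation given $o$ and the component of $\zeta$ in $\mathcal U\otimes V(q')^\perp$. We record two facts.

- **(F1)** $\mathcal E_{q'}$ leaves every square-integrable function of $\mathcal C_{q'}v$ unchanged. This follows from Lemma 2.
- **(F2)** $o=Q^{1/2}\mathcal C_qv+z$, where $z$ is centred Gaussian and independent of $v$. This follows by projecting $(o,\zeta)$ onto the range of $\mathcal J$.

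Inequality (6) below is a Gaussian form of the Efron–Stein inequality [15], of Brascamp–Lieb type [16]. We include its short proof.

**Lemma 3.** Suppose Assumption 1 holds. Let $\mu$ be a finite measure on $\mathbb H_r$ with $\int P_{V(q')}\,d\mu(q')\succeq I_N$. Then, for $y=\mathcal Y(v,p)$,

$$E(q,p)^2\le\|y-\mathcal Ey\|_{\rm ms}^2\le\int\|y-\mathcal E_{q'}y\|_{\rm ms}^2\,d\mu(q')\le\int E(q',p)^2\,d\mu(q').\tag{6}$$

*Proof.* By (F2), $\mathbb E[\mathcal Ey\mid v]$ is a function of $\mathcal C_qv$. By Jensen's inequality it is at least as close to $y$ as $\mathcal Ey$ is. This gives the first inequality, and (F1) gives the third.

For the second, use the Wiener chaos expansion in $\zeta$ [17, Ch. 4]. It identifies the square-integrable functions of $(o,\zeta)$ with the orthogonal sum, over $k\ge0$, of $L^2(o)$ tensored with the $k$-th symmetric power of $\mathcal U^N$. The operator $\mathcal E$ keeps only the term $k=0$. On the $k$-th term, $\mathcal E_{q'}$ acts as $(I-P)^{\otimes k}$, where $P$ is the projection onto $\mathcal U\otimes V(q')$. For $k\ge1$, on the full tensor power,

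$$I-(I-P)^{\otimes k}\succeq P\otimes I\otimes\dots\otimes I .$$

The integral of the right-hand side with respect to $\mu$ is at least $I$. Restricting to symmetric tensors gives $\int(I-\mathcal E_{q'})\,d\mu\succeq I-\mathcal E$. ∎

## III. Methods to Achieve Near-Optimal Parametric Models

### A. Interpolation of Local Models in Mean Square

Suppose that $n$ local models $\psi_k=\kappa_k(\mathcal C_{q_k}v)$, with $q_k\in\mathbb H_r$, are given, together with weights $\lambda_k>0$ that sum to one. Write $(F_k,G_k)=(F_{q_k},G_{q_k})$. We combine them into one model of order $r$ in three steps.

1. Compute the spectral factor $q\in\mathbb H_r$ of
$$q(s)q(-s)=\sum_k\lambda_k\,q_k(s)q_k(-s),\tag{7}$$
and set $(F,G)=(F_q,G_q)$. The factor exists because the right-hand side is even, positive on the imaginary axis, and has leading coefficient $(-1)^r$. It depends continuously on the weights, also as some of them tend to zero.

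2. Define $H_k$ by $q_k(-s)/q(s)=(-1)^r+H_k(sI-F)^{-1}G$. Solve
$$F^\top Q+QF+\sum_k\lambda_kH_k^\top H_k=0,\qquad F_kY_k+Y_kF^\top+G_kG^\top=0,$$
and set $M_k=Y_kQ$.

3. Let $W$ and $W_k$ be the controllability Gramians of $(F,G)$ and $(F_k,G_k)$. Define the readout
$$\kappa(\xi)=\sum_k\lambda_k\,\mathbb E\,\kappa_k(M_k\xi+z_k),\qquad z_k\sim\mathcal N(0,\,W_k-M_kWM_k^\top).\tag{8}$$

The proof below shows that these covariances are positive semidefinite. The expectations in (8) have closed forms for polynomial readouts and for the Gaussian radial basis functions used in [10]. If $n=1$, then $Q=W^{-1}$ and $M_1=I$, so the local model is reproduced.

**Theorem 4.** Let the $\psi_k$ be square-integrable, and let $\psi=\kappa(\mathcal C_qv)$ be given by (7) and (8). There are numbers $\tau_k\in[0,1]$, depending only on the $q_k$ and $\lambda_k$, such that $\sum_k\tau_k\le\min(n,r+1)$ and

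$$\|y-\psi\|_{\rm ms}^2\le\sum_k\tau_k\,\|y-\psi_k\|_{\rm ms}^2\tag{9}$$

for every square-integrable function $y$ of the input.

*Proof.* The column with entries $\sqrt{\lambda_k}\,q_k(-s)$ has $r+1$ coefficient vectors in $\mathbb R^n$. Let the columns of $U\in\mathbb R^{n\times N}$ be an orthonormal basis of their span, so that $N\le\min(n,r+1)$. The column then equals $Ug$, where $g$ satisfies (5) and has the matrix $Q$ of Step 2.

Let $c_k^\top$ be the $k$-th row of $U$, and set $\tau_k=\|c_k\|^2\le1$. Then $\sum_k\tau_k=N$. Since $c_k^\top g=\sqrt{\lambda_k}\,q_k(-s)$, we have $c_k\in V(q_k)$, and so

$$\sum_k\tau_kP_{V(q_k)}\succeq\sum_kc_kc_k^\top=I_N.$$

The leading coefficient vector $\pm(\sqrt{\lambda_k})_k$ is a unit vector in the range of $U$. Hence $\lambda_k\le\tau_k$.

We next identify $\psi$. Since $Y_k=\mathcal C_{q_k}\mathcal C_q^*$, the state $\mathcal C_{q_k}v$ equals $Y_kQ^{1/2}o$ plus a centred Gaussian vector independent of $o$. Together with (F2), this gives

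$$\mathbb E[\mathcal E\psi_k\mid v]=\mathbb E_{z_k}\,\kappa_k(M_k\mathcal C_qv+z_k),$$

where $z_k$ is centred Gaussian and independent of $v$. The vector $M_k\mathcal C_qv+z_k$ has the law of $\mathcal C_{q_k}v$, so $z_k$ has the covariance in (8). Therefore $\psi=\mathbb E[\mathcal E\bar\psi\mid v]$, where $\bar\psi=\sum_k\lambda_k\psi_k$.

Write $\mathcal E_k=\mathcal E_{q_k}$, and note that $\mathcal E=\mathcal E\mathcal E_k$. Jensen's inequality, Lemma 3, and convexity yield

$$
\begin{aligned}
\|y-\psi\|_{\rm ms}^2&\le\|y-\mathcal E\bar\psi\|_{\rm ms}^2=\|y-\mathcal Ey\|_{\rm ms}^2+\|\mathcal E(y-\bar\psi)\|_{\rm ms}^2\\
&\le\sum_k\tau_k\|(I-\mathcal E_k)y\|_{\rm ms}^2+\sum_k\lambda_k\|\mathcal E_k(y-\psi_k)\|_{\rm ms}^2 .
\end{aligned}
$$

By (F1), $(I-\mathcal E_k)y=(I-\mathcal E_k)(y-\psi_k)$. Now (9) follows from $\lambda_k\le\tau_k$ and the Pythagorean theorem. ∎

**Remark 1.** Theorem 4 gives a data-driven method with a guarantee between samples. Place the samples $p_k$ at the vertices of a triangulation of $\mathcal P$ whose simplices have diameter at most $\Delta p$. Use the barycentric coordinates of $p$ as weights, so that $n\le d+1$. Suppose the local models, however obtained, have errors at most $\epsilon_0$ at their own samples, and $\mathcal Y$ is $\ell$-Lipschitz in $p$ in mean square. Then the interpolated model is stable, and its error on all of $\mathcal P$ is at most $\sqrt{\min(d,r)+1}\,(\epsilon_0+\ell\,\Delta p)$.

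### B. Interpolation of Local Models in the Worst Case

The same denominator serves for the worst-case error.

**Theorem 5.** Suppose Assumption 2 holds, and let $q$ be given by (7). Then, for every $p\in\mathcal P$,

$$E(q,p)\le\min(n,r+1)\,\max_kE(q_k,p).$$

*Proof.* The polynomials $q_k(s)q_k(-s)$ lie in an affine space of dimension $r$. By Carathéodory's theorem, (7) can be rewritten with at most $r+1$ of them, without changing $q$. It therefore suffices to prove $E(q,p)\le\sum_kE(q_k,p)$.

Apply Lemma 2 with $g_k=\sqrt{\lambda_k}\,q_k(-s)$. Let $v,v'\in\mathcal B$ satisfy $v-v'\perp K_q$. Then $\mathcal Jv=(o,\zeta)$ and $\mathcal Jv'=(o,\zeta')$ have the same first component. Number the channels so that $\|\zeta_k'\|^2-\|\zeta_k\|^2$ is non-decreasing in $k$, and set

$$w_k=(o,\zeta_1',\dots,\zeta_k',\zeta_{k+1},\dots,\zeta_n),\qquad k=0,\dots,n.$$

The sequence $\|w_k\|^2$ is convex and is at most one at both ends. Hence all the inputs $v_k=\mathcal J^*w_k$ lie in $\mathcal B$. Moreover, $v_0=v$, $v_n=v'$, and $v_k-v_{k-1}\perp K_{q_k}$ by Lemma 2. By (4), the $k$-th step changes $\mathcal Y$ by at most $2E(q_k,p)$. Summing over $k$ and using (4) again proves the claim. ∎

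We can now bound both prices at order $r$.

**Corollary 6.** $c_{\rm ms}(d,r,r)\le\sqrt{\min(d,r)+1}$ and $c_{\rm wc}(d,r,r)\le\min(d,r)+1$.

*Proof.* Fix $\eta>0$. Triangulate $\mathcal P$ so finely that $\|\mathcal Y(\cdot,p)-\mathcal Y(\cdot,p')\|\le\eta$ on each simplex. At each vertex $p_k$, choose a model of order $r$ with error at most $e_r(p_k)+\eta$. Its error at any point $p$ of an adjacent simplex is at most $e_r(p)+3\eta$.

Define $q(p)$ by (7), with the positive barycentric coordinates of $p$ as weights. This mapping is continuous, and at most $d+1$ terms occur at each $p$. Theorem 4 or 5 bounds $E(q(p),p)$ by the stated factor times $e_r(p)+3\eta$. Lemma 1 completes the proof. ∎

### C. Parametric Models with Additional States

With $\nu>r$ states, each local denominator divides many polynomials of degree at most $\nu$. We use this freedom to spread the subspaces $V(q')$ evenly over the channels.

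Identify polynomials of degree at most $\nu$ with their coefficient vectors in $\mathbb R^{\nu+1}$. For $q'\in\mathbb H_r$, let $\mathcal L_{q'}$ be the subspace of multiples of $q'(-s)$. It has dimension $\nu+1-r$. Set

$$\theta:=\frac{\nu+1-r}{\nu+1}.$$

For $X\succ0$, consider $g(s)=X^{1/2}(1,s,\dots,s^\nu)^\top$. Then $V(q')=X^{-1/2}\mathcal L_{q'}$. The matrix

$$X[q']:=X^{1/2}P_{V(q')}X^{1/2}$$

is the largest $Y$ such that $0\preceq Y\preceq X$ and the range of $Y$ lies in $\mathcal L_{q'}$. It is the shorted operator of [18], and this characterisation shows that it is concave in $X$.

Equation (10) below is that of Tyler's scatter estimator [19], in its version for subspaces [20]. We verify directly that it is solvable here.

**Lemma 7.** Let $\mu$ be an absolutely continuous probability measure on $\mathbb H_r$. Then there is $X\succ0$ such that

$$\mathcal T(X):=\int X[q']\,d\mu(q')=\theta X.\tag{10}$$

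*Proof.* Let $\mathcal L\subset\mathbb R^{\nu+1}$ be a subspace of dimension $m$. We claim that, for almost every $q'$,

$$\dim(\mathcal L\cap\mathcal L_{q'})=\max(m-r,0).\tag{11}$$

Indeed, the remainder modulo $q'(-s)$ is a linear mapping on $\mathcal L$ whose matrix is polynomial in the coefficients of $q'$. Its rank is $\min(m,r)$ for at least one $q'$: choose distinct real roots one at a time, so that the first $\min(m,r)$ evaluation functionals are independent on $\mathcal L$. A corresponding minor is then a non-zero polynomial, which proves (11).

For $\delta>0$, consider the continuous mapping that sends $X$ to $\mathcal T(X)+\delta I$ divided by its trace. Since $0\preceq\mathcal T(X)\preceq X$, it preserves the compact convex set of matrices with $\operatorname{tr}X=1$ and $X\succeq\delta(1+(\nu+1)\delta)^{-1}I$. Brouwer's theorem gives

$$\mathcal T(X_\delta)+\delta I=\alpha_\delta X_\delta,\qquad \operatorname{tr}X_\delta=1.\tag{12}$$

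For every $X\succ0$ we have $\operatorname{tr}(X^{-1}\mathcal T(X))=\nu+1-r$. Hence $\theta\le\alpha_\delta\le1+(\nu+1)\delta$. Along a sequence $\delta\to0$, let $X_\delta\to X$ and $\alpha_\delta\to\alpha\ge\theta$.

Suppose that the range $\mathcal L$ of $X$ has dimension $m\le\nu$, and note that $m\ge1$. Every limit point $Y$ of $X_\delta[q']$ satisfies $0\preceq Y\preceq X$ and has range in $\mathcal L\cap\mathcal L_{q'}$. With $X^+$ the pseudoinverse, this gives $\operatorname{tr}(X^+Y)\le\dim(\mathcal L\cap\mathcal L_{q'})$. Multiply (12) by $X^+$ and take traces. The integrands are uniformly bounded, so the reverse Fatou lemma and (11) give

$$\theta m\le\alpha m\le\max(m-r,0).$$

This is false for $1\le m\le\nu$. Therefore $X\succ0$ and $\mathcal T(X)=\alpha X$. The trace identity gives $\alpha=\theta$. ∎

**Theorem 8.** For every $d$ and all $\nu\ge r$,

$$c_{\rm ms}(d,r,\nu)\le\sqrt{\frac{\nu+1}{\nu+1-r}},\qquad c_{\rm wc}(d,r,\nu)\le4J,\quad J:=\left\lceil\frac{\log(9\nu+9)}{\log((\nu+1)/r)}\right\rceil .$$

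*Proof.* Fix $\eta>0$ and $\theta'\in(0,\theta)$. By upper semicontinuity of $E$, each $p_0$ has a neighbourhood, and an associated closed ball in $\mathbb H_r$, on whose product

$$E(q',p)<e_r(p)+\eta.\tag{13}$$

Combine the uniform probability measures on finitely many such balls with a partition of unity on $\mathcal P$. This gives absolutely continuous probability measures $\mu_p$ such that (13) holds on the support of $\mu_p$. The associated mapping $\mathcal T_p(X)$ is continuous in $p$.

By Lemma 7, at each $p$ some $X\succ0$ satisfies $\mathcal T_p(X)\succ\theta'X$. This condition is open in $p$ and convex in $X$. A second partition of unity therefore gives a continuous solution $X(p)$. Rescale it so that its last diagonal entry is one.

For the corresponding column $g$, the polynomial $g(-s)^\top g(s)$ is even, positive on the imaginary axis, and has leading coefficient $(-1)^\nu$. Thus (5) defines a continuous mapping $q:\mathcal P\to\mathbb H_\nu$, and

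$$\int P_{V(q')}\,d\mu_p(q')\succeq\theta'I.\tag{14}$$

Under Assumption 1, Lemma 3 gives $E(q(p),p)^2\le(e_r(p)+\eta)^2/\theta'$. Since $e_r$ is bounded, and $\eta$ and $\theta-\theta'$ are arbitrarily small, Lemma 1 proves the first bound.

Under Assumption 2, fix $p$ and set $R_0=I_{\nu+1}$. By (14), we can successively choose $q_1,\dots,q_J$ in the support of $\mu_p$ so that

$$R_j:=(I-P_{V(q_j)})R_{j-1}\quad\text{satisfies}\quad\|R_j\|_F^2\le(1-\theta')\|R_{j-1}\|_F^2 .$$

By the definition of $J$, $(1-\theta)^J(\nu+1)\le1/9$. Hence $R:=R_J$ has norm at most $2/5$, provided $\theta'$ was chosen close enough to $\theta$.

Let $v\in\mathcal B$ and $\mathcal Jv=(o,\zeta)$, and let these matrices act on the channel index. Join $\zeta$ to $0$ by the two sequences

$$R_j\zeta\quad(j=0,\dots,J),\qquad (R_j-R)(I-R)^{-1}R\zeta\quad(j=0,\dots,J).$$

The second starts at $R\zeta$, where the first ends. In each, the $j$-th increment lies in $\mathcal U\otimes V(q_j)$. Every term has norm at most $\|\zeta\|$, because $\|R_j\|\le1$ and $\frac75\cdot\frac53\cdot\frac25<1$.

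Keeping $o$ fixed and applying $\mathcal J^*$, we obtain a path of $2J$ steps in $\mathcal B$. By Lemma 2, (4), and (13), each step changes $\mathcal Y$ by at most $2(e_r(p)+\eta)$. The path starts at $v$ and ends at $\mathcal J^*(o,0)$, which depends only on $\mathcal C_{q(p)}v$. Hence $E(q(p),p)\le4J(e_r(p)+\eta)$, and Lemma 1 applies. ∎

## IV. Sharpness of the Bounds

We now show that no continuous choice of poles does better. We use the Knaster–Kuratowski–Mazurkiewicz lemma [21] in the following form. Let $C_0,\dots,C_j$ be closed subsets of a $j$-simplex. If every point belongs to some $C_i$ for which its $i$-th barycentric coordinate is positive, then the $C_i$ have a common point.

**Theorem 9.** Let $j=\min(d,\nu)$, and suppose $\nu-r\le j$. Then

$$c_{\rm ms}(d,r,\nu)\ge\sqrt{\frac{j+1}{\nu+1-r}},\qquad c_{\rm wc}(d,r,\nu)\ge\frac{j+1}{\nu+1-r}.$$

These bounds remain valid for Wiener models with any continuous Hurwitz matrix $F(p)$ and arbitrary dependence of $G$ and $\kappa$ on $p$. They are witnessed by stable systems of order $\nu+1$ that are affine in $p$ and, in the mean-square case, linear.

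*Proof.* Let $\Lambda>1$ and $a_i=\Lambda^i$, and consider the states

$$\dot x_i=-a_ix_i+\sqrt{2a_i}\,u,\qquad i=0,\dots,\nu.$$

Thus $x_i=\langle\phi_i,v\rangle$, with $\phi_i(\tau)=\sqrt{2a_i}\,e^{-a_i\tau}$. Below, $o(1)$ denotes terms that vanish as $\Lambda\to\infty$, uniformly in the model and in the parameter. The $\phi_i$ have unit norm, and $\langle\phi_i,\phi_k\rangle=o(1)$ for $i\ne k$.

Say that $q\in\mathbb H_\nu$ *misses* $i$ if it has no root with modulus in $[\Lambda^{i-1/3},\Lambda^{i+1/3}]$. These $\nu+1$ intervals are disjoint. The function $\phi_i$ is the normalised reproducing kernel at $a_i$. Hence, if $q$ misses $i$,

$$\|P_{K_q}\phi_i\|^2=1-\left|\frac{q(-a_i)}{q(a_i)}\right|^2\le\sum_{q(z)=0}\frac{4a_i|\operatorname{Re}z|}{|a_i-z|^2}\le4\nu\Lambda^{-1/3},\tag{15}$$

where roots are counted with multiplicity.

Choose a $j$-simplex $\Delta\subset\mathcal P$, and affine functions $w_0(p),\dots,w_j(p)$ that restrict to its barycentric coordinates. Set $w_i=1$ for $i>j$. Let $q(p)=\det(sI-F(p))$ be the denominator of any model as in the statement.

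We claim that there are $p\in\Delta$ and a set $\mathcal I$ of indices, all missed by $q(p)$, such that

$$\mathcal I=\{i\}\text{ with }i>j,\qquad\text{or}\qquad\mathcal I=\{i\le j:w_i(p)>0\}.\tag{16}$$

Otherwise, no index $i>j$ is ever missed on $\Delta$, and the closed sets

$$C_i=\{p\in\Delta:q(p)\text{ does not miss }i\},\qquad i\le j,$$

satisfy the hypothesis of the lemma above. At a common point, $q(p)$ would have $\nu+1$ distinct roots, which is impossible. Fix $p$ and $\mathcal I$ as in (16), and write $q=q(p)$.

*Mean-square error.* Take $y=\sum_iw_i(p)x_i$, and let $m^2=\sum_{i\le j}w_i(p)^2$, so that $1/(j+1)\le m^2\le1$. Conditional expectations of jointly Gaussian variables are linear, so

$$E(q,p)=\Big\|(I-P_{K_q})\sum_iw_i\phi_i\Big\|.$$

Taking the inner product with $\sum_{i\in\mathcal I}w_i\phi_i$ and using (15) gives

$$E(q,p)\ge\Big(\sum_{i\in\mathcal I}w_i^2\Big)^{1/2}-o(1)\ge m-o(1).$$

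On the other hand, deleting the $\nu+1-r$ modes with the smallest weights among $w_0,\dots,w_j$ leaves a model of order $r$. Hence

$$e_r(p)\le m\sqrt{\frac{\nu+1-r}{j+1}}+o(1).$$

Since $m$ is bounded below, any smaller factor than the stated one fails for large $\Lambda$ and small $\epsilon$.

*Worst-case error.* Let $\beta=1/(2\sqrt{\nu+1})$, and take

$$y=\sum_iw_i(p)\sin\frac{\pi x_i}{2\beta}.$$

The input $v=\beta(I-P_{K_q})\sum_{i\in\mathcal I}\phi_i$ is orthogonal to $K_q$, and it lies in $\mathcal B$ for large $\Lambda$. By (15), $\langle\phi_i,v\rangle$ is $\beta+o(1)$ for $i\in\mathcal I$ and $o(1)$ otherwise. Therefore

$$\mathcal Y(v,p)=-\mathcal Y(-v,p)=\sum_{i\in\mathcal I}w_i+o(1)=1+o(1),$$

and (4) gives $E(q,p)\ge1-o(1)$. Deleting the same modes as before gives $e_r(p)\le(\nu+1-r)/(j+1)$. This proves the second bound. ∎

Combining Corollary 6 with Theorems 8 and 9 determines the prices.

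**Corollary 10.** For all $d,r\ge1$,

$$c_{\rm ms}(d,r,r)=\sqrt{\min(d,r)+1},\qquad c_{\rm wc}(d,r,r)=\min(d,r)+1.$$

Moreover, for $d\ge\nu\ge r$,

$$c_{\rm ms}(d,r,\nu)=\sqrt{\frac{\nu+1}{\nu+1-r}}.$$

**Remark 2.** For a linear system, $E(q,p)$ is the same in both norms. The worst-case price at order $r$, restricted to linear systems, is therefore $\sqrt{\min(d,r)+1}$. The larger value in Corollary 10 is caused by the nonlinearity.

**Remark 3.** The gain in (1) must vary with $p$. Consider $\dot x=-a(p)x+\sqrt{2a(p)}\,u$, $y=x$, where $a$ is continuous with range $[1,\Lambda^\nu]$. Then $e_1(p)=0$ for all $p$. A constant gain fixes $q$, which misses one of the indices $0,\dots,\nu$. By (15), the error is $1-o(1)$ at some $p$, whatever the readout. Constant gains thus give no finite price at any order.

## V. Conclusion

We have determined the loss caused by continuous parameter dependence when a single-input nonlinear system is reduced to a Wiener model of fixed order. Relative to the pointwise best Wiener model, and under Assumptions 1 and 2 respectively, the optimal factor is $\sqrt{\min(d,r)+1}$ in mean square and $\min(d,r)+1$ in the worst case. Both are attained by interpolating the squared moduli of local denominators, which also selects the free gain in the models of [10]. Doubling the order brings the mean-square factor below $\sqrt2$ for any number of parameters.

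Several questions are not settled here. The exact mean-square price is not determined for $\nu>r$ and $d<\nu$, and we do not know whether the logarithm in the worst-case bound of Theorem 8 is necessary. We give no bound on the polynomial degree of the models. Systems with several inputs, coloured noise, and models with nonlinear dynamics remain to be studied.
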